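# Worst-Case Limits of Compact Linear and Semidefinite Bounds for Assortment Optimization under Mixtures of Multinomial Logits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under a mixture of multinomial logit models, a heuristic assortment is usually verified against an upper bound from a convex relaxation. We determine the worst-case power of all compact linear and semidefinite relaxations whose constraints may depend arbitrarily on the choice model, but not on the revenues. Let $n$ be the number of products, $m$ the number of customer types, $\Gamma$ the ratio of the largest to the smallest positive revenue and $B=\min\{m,\sqrt n\}$. Offering each type its own assortment gives a bound within a factor of $1+\ln\Gamma$ of the optimum. For every $\epsilon>0$, all large $B$ and $1+\ln\Gamma\le B^{1-\epsilon}$, we construct a mixture and random revenues for which this bound is off by a factor of at least $(1-\epsilon)(1+\ln\Gamma)$. Any relaxation of size $\exp(B^{\delta})$, where $\delta>0$ depends only on $\epsilon$, fails with overwhelming probability to improve it by more than a fraction $\epsilon$. No complexity assumption is used. We also show that every mixture has a continuous knapsack relaxation with gap at most $2\sqrt n$, although we do not construct it efficiently. Thus, for polynomially related $n$ and $m$, the best worst-case gap at polynomial size is $\min\{m,\sqrt n\}^{1\pm o(1)}$, and it tends to $1+\ln\Gamma$ when $\Gamma$ is fixed.

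---

A firm that chooses its assortment with a heuristic would like to know how much revenue it gives up. When customers follow a mixture of multinomial logit models, the optimal assortment is hard to compute, so the firm must rely on an upper bound. The simplest bound pretends that the firm sees each customer's type and tailors the assortment to it. We call this the decomposition bound.

Feldman and Topaloglu (2015) make two observations about this bound. The first is that the linear relaxation of the standard mixed integer program is no better, provided each type buys from its own best assortment with probability at least one half. The second is that penalty multipliers remove almost all of the gap on their test problems. They give no guarantee for the penalized bound, and stronger linear and conic formulations have since been proposed. This raises the question of whether the first observation is a defect of one formulation, which a better one could repair on all instances.

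We show that it is a property of every compact formulation whose constraints do not involve the revenues. We allow arbitrary auxiliary variables, semidefinite constraints, real coefficients and unlimited time to design the formulation for the given mixture. On suitable instances, the resulting bound is still essentially as large as the decomposition bound, while the decomposition bound is essentially as loose as it can ever be. A revenue-ordered assortment is nearly optimal on these instances, so a good assortment is easy to find and the relaxation fails only to verify it.

NP-hardness does not predict the size of the gap. No efficient algorithm approximates the problem within $n^{1-\epsilon}$ under standard assumptions, yet every mixture has a knapsack relaxation that is within $2\sqrt n$ for all revenue vectors at once. Fixing the mixture and varying the revenues is also the setting of column generation in network revenue management, where the same choice model is optimized repeatedly with different adjusted revenues.

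We obtain three results, the first two for polynomially related $n$ and $m$. 1) For a fixed revenue ratio $\Gamma$, with zero revenues allowed, the decomposition bound is asymptotically optimal in the worst case among these relaxations, including its constant $1+\ln\Gamma$. 2) For unrestricted revenues, the best worst-case gap is $\min\{m,\sqrt n\}^{1\pm o(1)}$. 3) The lower bounds persist if the relaxation is selected after the revenues are seen, from any menu of at most $\exp(B^{1-\epsilon})$ relaxations prepared in advance.

Section 1 discusses earlier work and Section 2 states the main theorem. Section 3 gives the two relaxations that match it. Sections 4 and 5 construct the hard mixture and bound its optimal expected revenue. Section 6 gives a lower bound for small semidefinite programs, and Section 7 combines these pieces. Section 8 concludes. One analytic lemma is proved in the appendix.

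## 1 Literature Review

Talluri and van Ryzin (2004) solve the problem with one customer type. For mixtures, Bront et al. (2009) give a mixed integer program and Şen et al. (2018) give a conic one. Feldman and Topaloglu (2015) and Kunnumkal (2015) develop upper bounds. These papers study particular relaxations. We are not aware of an earlier lower bound for this problem that covers all of them.

Rusmevichientong et al. (2014), Aouad et al. (2018) and Berbeglia and Joret (2020) give guarantees for revenue-ordered assortments that are logarithmic in $\Gamma$. Gallego and Berbeglia (2021) compare such assortments with personalized ones. Lemma 2 below is a version of these arguments. Désir et al. (2022) prove hardness of approximation within $m^{1-\epsilon}$ by a reduction from independent set with $m=n$. By Proposition 3, no construction with $m=n$ can give more than $2\sqrt m$ in our setting, so we need a different one. Ours charges an assortment for the number of distinct features that it uses, as in red-blue set cover (Carr et al. 2000).

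The study of all small relaxations of a problem begins with Yannakakis (1991). Gouveia et al. (2013) and Fiorini et al. (2015) extend his factorization theorem to semidefinite programs. Lee et al. (2015) prove superpolynomial semidefinite lower bounds for approximating constraint satisfaction problems, and Kothari et al. (2017) prove weakly exponential linear ones. Bazzi et al. (2019) rule out constant gaps for independent set on a fixed graph. Building on Feige and Jozeph (2014), they also give a linear-size relaxation with gap $O(\sqrt n)$, which suggested our Proposition 3.

Exponential semidefinite lower bounds are more recent. OpenAI (2026) obtains one for the matching polytope, and Kothari and Lin (2026) obtain them for constraint satisfaction through a lifting theorem that involves noise. The preprint arXiv:2612.35578 derives such bounds from bounded independence. Section 6 is closest to these works, and we claim no priority for the principle that bounded independence defeats small semidefinite programs. We need a version with large alphabets, short lists and value tending to one, and we prove it in full. Our main contribution is the choice model that turns this principle into tight results in $m$, $n$ and $\Gamma$.

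## 2 Problem Formulation and Main Result

Let $N$ be the set of $n$ products and $G$ the set of $m$ customer types. Type $g$ arrives with probability $\alpha^g$ and has preference weights $v_j^g\ge0$. Under assortment $x\in\{0,1\}^n$, the probability of selling product $j$ is

$$d_j(x)=\sum_{g\in G}\alpha^g\frac{v_j^g x_j}{1+\sum_{i\in N}v_i^g x_i}.$$

For revenues $r\in\mathbb R^n_+$, the optimal expected revenue is $Z^*(r)=\max_x r\cdot d(x)$. Let $\hat Z^g(r)$ be the optimal expected revenue when only type $g$ is present. The decomposition bound is

$$Z^{\rm CD}(r)=\sum_{g\in G}\alpha^g\hat Z^g(r).$$

The *spread* of $r\ne0$ is the ratio of its largest entry to its smallest positive entry. Zero entries are allowed.

A set has *size* at most $s$ if it is an affine image of the $s\times s$ positive semidefinite matrices that satisfy some linear equations. A linear inequality costs one unit of size, and a second-order cone costs at most its dimension. A *relaxation* of the mixture is a set $\mathcal K\subseteq\mathbb R_+^n$ of finite size that contains $d(x)$ for every assortment $x$. It provides the bound

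$$U_{\mathcal K}(r)=\sup_{d\in\mathcal K}r\cdot d\ \ge\ Z^*(r),$$

and its *gap* at $r$ is $U_{\mathcal K}(r)/Z^*(r)$.

This definition covers the linear relaxation of Bront et al. (2009), with any valid linear or conic constraints that do not involve $r$. It also covers the penalized bound in problem (5) of Feldman and Topaloglu (2015). To see this, for each type $g$, take the convex hull over all grid intervals $[p_L,p_U]$ of the polytopes

$$\Big\{(x^g,y^g):\ x^g\in[0,1]^n,\ \ \sum_j v_j^gx_j^g\le 1/p_L-1,\ \ y^g=p_Ux^g\Big\}.$$

Require all $x^g$ to agree, and impose $0\le d_j\le\sum_g\alpha^gv_j^gy_j^g$. Dualizing the agreement constraints gives their problem (5). The size is $O(nm)$ per grid point. The penalties depend on $r$, but only as dual variables.

Our main result is the following theorem.

**Theorem 1** *For every $\epsilon\in(0,1)$, there are $\delta>0$ and $B_0$ with the following property. Suppose that $B=\min\{m,\sqrt n\}\ge B_0$ and $1\le 1+\ln\Gamma\le B^{1-\epsilon}$. Then there is a mixture with $n$ products, $m$ types and positive preference weights, and a distribution over revenue vectors of spread at most $\Gamma$, such that:*

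*(a) Every $r$ in the support satisfies $Z^{\rm CD}(r)\ge(1-\epsilon)(1+\ln\Gamma)\,Z^*(r)>0$.*

*(b) Every relaxation $\mathcal K$ of size at most $\exp(B^\delta)$ satisfies*
$$\Pr\big\{U_{\mathcal K}(r)<(1-\epsilon)\,Z^{\rm CD}(r)\big\}<\exp(-B^{1-\epsilon}).$$

By a union bound, for any menu of at most $\exp(B^{1-\epsilon})$ such relaxations, a single revenue vector defeats all of them.

## 3 Two Matching Relaxations

The decomposition bound comes from a relaxation of size $O(nm)$. It is given by $d_j=\sum_g\alpha^gv_j^gy_j^g$, where $0\le y_j^g\le y_0^g$ and $y_0^g+\sum_jv_j^gy_j^g=1$. Let $Z^{\rm RO}(r)$ be the best expected revenue from a revenue-ordered assortment, meaning one of the form $\{j:r_j\ge\theta\}$.

**Lemma 2** *If $r$ has spread at most $\Gamma$, then $Z^{\rm CD}(r)\le\min\{m,1+\ln\Gamma\}\,Z^{\rm RO}(r)$.*

*Proof.* An assortment earns at least $\theta$ from type $g$ exactly when $\sum_jv_j^g(r_j-\theta)x_j\ge\theta$. Hence $\hat Z^g=\sum_jv_j^g(r_j-\hat Z^g)^+$, and $\{j:r_j>\hat Z^g\}$ is optimal for type $g$. This gives $\alpha^g\hat Z^g\le Z^{\rm RO}$ and the factor $m$.

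Now scale the smallest positive revenue to one. If $1\le\theta\le\hat Z^g$, then $\sum_jv_j^g(r_j-\theta)^+\ge\hat Z^g\ge\theta$, so $\{j:r_j\ge\theta\}$ earns at least $\theta$ from type $g$. If $\hat Z^g<1$, then $\{j:r_j\ge1\}$ is optimal for type $g$. Viewing $g$ as random, we get $\mathbb E\min\{\hat Z^g,1\}\le Z^{\rm RO}$ and $\theta\Pr\{\hat Z^g\ge\theta\}\le Z^{\rm RO}$ for $\theta\ge1$. Therefore,

$$Z^{\rm CD}=\mathbb E\min\{\hat Z^g,1\}+\int_1^\Gamma\Pr\{\hat Z^g\ge\theta\}\,d\theta\le(1+\ln\Gamma)Z^{\rm RO}.\qquad\square$$

When there are many types and the spread is large, a single knapsack constraint gives a better guarantee.

**Proposition 3** *For every mixture, there is a relaxation of size at most $2n+1$, consisting of variable bounds and one knapsack constraint, that satisfies $U_{\mathcal K}(r)\le2\sqrt n\,Z^*(r)$ for all $r\ge0$.*

*Proof.* Let $\bar d_j$ be the probability of selling $j$ when it is offered alone. Then $d_j(x)\le\bar d_j$ for all $x$, and we may discard products with $\bar d_j=0$. Let $d^*$ maximize $\sum_j\ln d_j$ over the convex hull of the vectors $d(x)$. First-order optimality gives $\sum_jd_j(x)/d_j^*\le n$ for all $x$, so

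$$\mathcal K=\Big\{d:\ 0\le d\le\bar d,\ \ \sum_j d_j/d_j^*\le n\Big\}$$

is a relaxation. We have $r\cdot d^*\le Z^*$ and $r_j\bar d_j\le Z^*$. Fix $d\in\mathcal K$. The products with $\bar d_j\le\sqrt n\,d_j^*$ contribute at most $\sqrt n\,r\cdot d^*\le\sqrt nZ^*$ to $r\cdot d$. Every other product has $r_jd_j^*\le Z^*/\sqrt n$, so these products contribute at most $(Z^*/\sqrt n)\sum_jd_j/d_j^*\le\sqrt nZ^*$. $\square$

Proposition 3 is an existence result, since we have no efficient way to compute $d^*$. Intersecting the two relaxations gives the first half of the next corollary. The second half is Theorem 1, applied with a smaller $\Gamma$ if necessary.

**Corollary 4** *Over revenue vectors of spread at most $\Gamma$, every mixture has a linear relaxation of size $O(nm)$ whose gap is at most*
$$\min\{1+\ln\Gamma,\ m,\ 2\sqrt n\}.$$
*With $\epsilon,\delta,B_0$ as in Theorem 1 and $B\ge B_0$, there is a mixture for which every relaxation of size at most $\exp(B^\delta)$ has worst-case gap at least*
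$$(1-\epsilon)^2\min\{1+\ln\Gamma,\ B^{1-\epsilon}\}.$$

If $n$ and $m$ are polynomially related, then $\exp(B^\delta)$ eventually exceeds every polynomial in $nm$. This gives the asymptotic statements in the abstract.

## 4 A Mixture with Price Tiers

We arrange products and customers in price tiers and give each product a few features. A customer buys from her own tier unless a lower tier offers a feature that she likes. To avoid this diversion, the firm must serve all tiers while using few distinct features. Many assortments do so, but we assign positive revenues to a sparse random set of products, so that none of these assortments is profitable.

We write $[k]=\{1,\dots,k\}$. Fix an integer $h\ge5$, and let $p$ be a prime that is large in terms of $h$. Set

$$q=h^2,\qquad Q=p^q,\qquad J=p^h\lceil\ln p\rceil,\qquad D=p^{4h+3},\qquad \beta=1+\ln\Gamma.$$

**Prices.** Let $\vartheta(u)=\min\{\Gamma,\exp(\beta u)\}$. Tier $e\in[Q]$ has price $\theta_e$ proportional to $\vartheta(e/Q)$ and customer mass $w_e=1/(Q\theta_e)$. We scale the prices so that $\sum_ew_e=1$, which implies $\theta_Q\ge1$. Direct integration shows that $\vartheta(u)\int_u^1du'/\vartheta(u')$ equals $1/\beta$ for $u\le1-1/\beta$ and equals $1-u$ otherwise. Since $\vartheta$ is nondecreasing,

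$$\kappa:=\max_e\ \theta_e\sum_{e'\ge e}w_{e'}\ \le\ \frac1\beta+\frac1Q.\tag{1}$$

**Products.** An *attribute* is a pair in $[q]\times[p^h]$. A *feature* is an attribute together with a value in the field $\mathbb F_p$. The set $\mathcal F$ of features has $qp^{h+1}$ elements. Tier $e$ uses the $q$ attributes $(i,u_{e,i})$, $i\in[q]$, where the $u_{e,i}$ are chosen below. For each $a\in\mathbb F_p^q$, there is a product $(e,a)$ with features $\{(i,u_{e,i},a_i):i\in[q]\}$. There are $Q^2$ products.

**Customers.** For each tier $e$, we choose below a map $\pi_e:\mathcal F\to[J]$. For each $c\in[J]$, there is a type $(e,c)$ with probability $w_e/J$. This type *considers* all products of tier $e$, and all products of lower tiers that have a feature in $\pi_e^{-1}(c)$. With $M=(Q^2+1)Q\theta_Q$, it gives weight $M^{Q+1-e'}$ to a considered product in tier $e'$ and weight $1/M$ to every other product.

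We say that a customer *behaves regularly* if she buys a considered product from the lowest tier in which one is offered, or leaves when none is offered. Under any assortment, irregular behavior has probability at most $(Q^2+1)/M=1/(Q\theta_Q)\le1/Q$. It therefore contributes at most $1/Q$ to the expected revenue from any type.

**Revenues.** Let $\Sigma=\mathbb F_p^{q-4h}$. Let $H$ be a $(q-4h)\times q$ Vandermonde matrix over $\mathbb F_p$ with distinct nodes, so that any $q-4h$ of its columns are independent. The *label* of product $(e,a)$ is $Ha\in\Sigma$. Each tier receives a list $b_e$ of $p$ independent uniform elements of $\Sigma$. A product is *active* if its label is in the list of its tier. The revenue vector $r(b)$ assigns $\theta_e$ to active products of tier $e$ and zero to all other products. Its spread is at most $\Gamma$.

We need three more definitions. First, for an assignment $\chi$ of values to all attributes, let $\chi_e\in\mathbb F_p^q$ be its restriction to the attributes of tier $e$, and let $y(\chi)=(H\chi_e)_{e\in[Q]}$. Second, a set of features is *small* if it has at most $p^h(\ln p)^3$ elements, and *large* otherwise. Third, for a map $t:\mathcal F\to[Q]\cup\{\infty\}$, let $t(e,c)=\min\{t(f):\pi_e(f)=c\}$, with $\min\emptyset=\infty$.

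**Lemma 5** *If $p$ is large enough in terms of $h$, then the $u_{e,i}$ and $\pi_e$ can be chosen so that the following hold.*

*(i) For uniform $\chi$, any $p$ coordinates of $y(\chi)$ are independent and uniform on $\Sigma$.*

*(ii) With probability at least $1/2$ over $b$, for every small set $F$, at most $D$ tiers have an active product with all its features in $F$.*

*(iii) For every large set $F$, at most $D$ tiers have $\pi_e(F)\ne[J]$.*

*(iv) For every map $t$,*
$$\sum_{(e,c):\ t(e,c)<e}\frac{w_e}{J}\,\theta_{t(e,c)}\ \le\ \Big(1+\frac1p\Big)\kappa+\frac DQ.$$

*Proof.* Choose all $u_{e,i}$ and all $\pi_e(f)$ independently and uniformly. We show that each property fails with probability $o(1)$ as $p$ grows.

For (i), we use the expansion argument familiar from Siegel (2004) and Tulsiani (2009). Fix a set of $l\le p$ tiers and expose their $ql$ attributes one at a time. Each repeats an earlier one with conditional probability at most $p^{1-h}$. If every tier in the set shares more than $4h$ of its attributes with other tiers in the set, then there are at least $2hl$ repeats. The probability that this happens for some set is at most

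$$\sum_{l\ge1}\big(Q\,2^q\,p^{2h(1-h)}\big)^l=\sum_{l\ge1}\big(2^qp^{2h-h^2}\big)^l=o(1).$$

Otherwise, every such set has a tier with at least $q-4h$ unshared attributes. Given the values of all other attributes, the label of this tier is uniform, by the choice of $H$. Removing this tier and repeating proves (i).

For the other parts, let $X$ be a sum of independent $[0,1]$-valued variables with mean at most $\mu$. For $\gamma\in[0,1]$, we have $\mathbb E\exp(\gamma X)\le\exp(\gamma(1+\gamma)\mu)$. Taking $\gamma=1/p$ gives

$$\Pr\{X\ge(1+1/p)\mu+D/2\}\le\exp(-p^{4h+2}/2).\tag{2}$$

There are at most $(Q+1)^{|\mathcal F|}=\exp(O(p^{h+1}\ln p))$ sets $F$ or maps $t$, so (2) permits a union bound over them. It remains to bound the means. In each case, the contributions of different tiers are independent.

For (ii), we randomize over both $u$ and $b$. Let $F_i$ consist of the features in $F$ with first coordinate $i$. The expected number of products of a given tier with all features in $F$ is $\prod_i(|F_i|/p^h)\le(\ln p)^{3q}$. Each product is active with probability at most $p/|\Sigma|$, independently of $u$. The expected number of tiers in question is thus at most $(\ln p)^{3q}p^{4h+1}\le D/p$. The joint failure probability is $o(1)$, and Markov's inequality gives (ii) for all but an $o(1)$ fraction of the choices of $u$.

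For (iii), $\Pr\{\pi_e(F)\ne[J]\}\le J\exp(-|F|/J)\le J\exp(-(\ln p)^2/2)\le1/Q$, so the mean is at most one.

For (iv), the contribution of each tier lies in $[0,1/Q]$. All variables $t(e,c)$ have the same distribution. If $\bar t$ has this distribution, then the mean of the sum is

$$\sum_{e'\in[Q]}\Pr\{\bar t=e'\}\,\theta_{e'}\sum_{e>e'}w_e\le\kappa.$$

We apply (2) to $Q$ times the sum. $\square$

We fix such a choice from now on, and call $b$ *typical* if the event in (ii) holds.

## 5 Expected Revenues in the Mixture

For an assignment $\chi$, let $x(\chi)$ be the assortment that offers product $(e,\chi_e)$ in each tier $e$. The next proposition shows that these assortments sell to almost all customers in their own tiers, while no assortment earns much more than $1/\beta$ under typical revenues.

**Proposition 6** *Let $\eta=q/\ln p+1/Q$.*

*(a) For all $\chi$ and $e$, we have $d_{(e,\chi_e)}(x(\chi))\ge(1-\eta)w_e$.*

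*(b) For all $b$, we have $|Z^{\rm CD}(r(b))-1|\le1/Q$.*

*(c) For typical $b$, we have $Z^*(r(b))\le(1+1/p)/\beta+4D/Q$.*

*Proof.* The products in $x(\chi)$ use at most $qp^h$ features in total. Hence at most $qp^h$ of the $J$ types in tier $e$ consider an offered product from a lower tier. The others buy $(e,\chi_e)$ when they behave regularly, which proves (a).

No assortment earns more than $\theta_e+1/Q$ from type $(e,c)$. Since $H$ is onto, tier $e$ has an active product, and offering it alone earns at least $(1-1/Q)\theta_e$ from this type. Part (b) follows from $\sum_ew_e\theta_e=1$.

For (c), take an optimal assortment. We may assume that it contains only active products, since removing a product with zero revenue cannot lower the expected revenue. Let $t(f)$ be the lowest tier with an offered product that has feature $f$, with $t(f)=\infty$ if there is none. If $t(e,c)<e$, then a regular customer of type $(e,c)$ pays $\theta_{t(e,c)}$. Lemma 5(iv) bounds the total of these payments.

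Every other regular purchase is made in the customer's own tier. Let $F^e=\{f:t(f)\le e\}$, with $F^0=\emptyset$. Tier $e$ yields at most $w_e\theta_e=1/Q$ from such purchases. It yields nothing unless it has an offered product and $\pi_e(F^{e-1})\ne[J]$.

Let $e^*$ be the last index for which $F^{e^*}$ is small. Since $b$ is typical, at most $D$ tiers $e\le e^*$ have an offered product. For $e\ge e^*+2$, the set $F^{e-1}$ contains the large set $F^{e^*+1}$, so at most $D$ of these tiers have $\pi_e(F^{e-1})\ne[J]$. Counting tier $e^*+1$ as well, these purchases yield at most $(2D+1)/Q$. Adding $1/Q$ for irregular behavior, we obtain

$$Z^*(r(b))\le(1+1/p)\kappa+(3D+2)/Q,$$

and (1) completes the proof. $\square$

## 6 Small Relaxations and Random Lists

We now show that any small relaxation containing all the words $y(\chi)$ also contains a point that agrees with almost all of the random lists.

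We use the standard orthogonal decomposition $f=\sum_Sf_S$ of a function on a finite product probability space. Here $f_S$ depends only on the coordinates in $S$ and has mean zero in each of them; see O'Donnell (2014, Chapter 8). We write $f_{\le k}=\sum_{|S|\le k}f_S$ and $f_{>k}=f-f_{\le k}$, and say that $f$ has degree at most $k$ if $f_{>k}=0$. For matrix-valued $f$, we let $|f|$ be the pointwise Frobenius norm and $\|f\|^2=\mathbb E|f|^2$. The noise operator $T_\tau$ averages $f$ after each coordinate is independently resampled with probability $1-\exp(-\tau)$.

We also use the projection theorem of Bourgain (1980); see O'Donnell (2014, Section 10.4). It states that there is an absolute constant $C_0\ge1$ such that, on any finite product probability space,

$$\big(\mathbb E|f_{\le k}|^6\big)^{1/6}\le C_0^k\,\big(\mathbb E|f|^6\big)^{1/6}.\tag{3}$$

The theorem is stated for real-valued $f$. The matrix case follows by applying it to the inner product of $f$ with a standard Gaussian matrix and averaging sixth powers.

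The next lemma says that, after a little noise, a positive semidefinite matrix function has a factor that is very close to having low degree. Its proof is in the appendix.

**Lemma 7** *There is an absolute constant $C_1$ with the following property. Let $A$ be a function on a finite product of uniform spaces whose values are $s\times s$ positive semidefinite matrices of trace at most one. Let $K\ge1$ be an integer with $s\le2^K$, and let $\tau\in(0,1]$. Then there are a matrix function $X$ and an integer $\ell\le C_1K^5/\tau^2$ such that $X^\top X=T_\tau A$ and $\|X_{>\ell}\|^2\le2^{-K}$.*

For a word $y\in\Sigma^Q$, let $z(y)\in\{0,1\}^{[Q]\times\Sigma}$ be given by $z_{e,\sigma}(y)=1$ exactly when $y_e=\sigma$.

**Proposition 8** *There is an absolute constant $C_2$ with the following property. Let $k\ge2$ and $p\ge C_2k^7$. Let $y$ be a random word in $\Sigma^Q$ in which any $4k$ or fewer coordinates are independent and uniform. Suppose that a set $\mathcal Z$ of size at most $2^k$ contains $z(y)$ for every $y$ in the support, and that each $z\in\mathcal Z$ satisfies $z\ge0$ and $\sum_\sigma z_{e,\sigma}\le1$ for all $e$. For uniform lists $b\in\Sigma^{Q\times p}$, let*
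$$\phi(b)=\sup_{z\in\mathcal Z}\ \frac1Q\sum_e\ \sum_{\sigma\in\Sigma:\ \sigma\text{ is in }b_e}z_{e,\sigma}.$$
*Then $\Pr\{\phi(b)\le1-3/k\}\le\exp(-2Q/k^2)$.*

*Proof.* Changing one list changes $\phi$ by at most $1/Q$. By the bounded differences inequality, it suffices to show that $\mathbb E\phi\ge1-2/k$.

*Factorization.* Let $\psi_y(b)$ be the fraction of tiers $e$ for which $y_e$ is in $b_e$. Let $Y(y)$ be a feasible positive semidefinite matrix that is mapped to $z(y)$. After passing to the smallest face of the semidefinite cone that contains all feasible matrices, we may assume that some feasible matrix is positive definite. Semidefinite duality then gives matrices $A(b)\succeq0$, of order $s\le2^k$, with

$$\phi(b)-\psi_y(b)=\operatorname{tr}\big(A(b)Y(y)\big)\tag{4}$$

for all $b$ and all $y$ in the support.

We rescale this factorization, in the spirit of Briët et al. (2015). Compress all matrices to the span of the ranges of the $Y(y)$, taking $A=0$ if this span is trivial. Choose a convex combination $\bar Y$ of the $Y(y)$ with the largest determinant. Replace $Y(y)$ by $\bar Y^{-1/2}Y(y)\bar Y^{-1/2}$ and $A(b)$ by $\bar Y^{1/2}A(b)\bar Y^{1/2}$. First-order optimality of the determinant gives $|Y(y)|\le\operatorname{tr}Y(y)\le s$. Also, $\operatorname{tr}A(b)$ is a convex combination of the left sides of (4), so it is at most one.

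*Approximation by a square.* Let $C$ be a large absolute integer constant. Apply Lemma 7 with $K=Ck$ and $\tau=1/k$ to obtain $X$ and $\ell$. We have $|X|\le1$ pointwise. We choose $C_2=2^CC_1C^5$, so that $\ell/p\le2^{-C}$.

Let $\omega$ consist of a set $R$ with one uniformly chosen position from each list, together with uniform symbols for all other positions. For $y'\in\Sigma^Q$, let $b(y',\omega)$ be the lists obtained by writing $y'$ in the positions $R$. For a function $f$ of the lists, define

$$f^\flat(y')=\mathbb E_\omega\,(T_\tau f)(b(y',\omega)).$$

Norms and degrees of functions of $y'$ refer to the uniform distribution on $\Sigma^Q$. Under this distribution, $\mathbb Ef^\flat=\mathbb Ef$.

Let $X^\omega(y')=X(b(y',\omega))$, $L^\omega=X^\omega_{\le k}$ and $W^\omega=X^\omega_{>k}$. Any $k$ given positions all lie in $R$ with probability at most $p^{-k}$. Separating the sets with $|S|>\ell$ from the rest, we get

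$$\mathbb E_{\omega,y'}|W^\omega|^2=\sum_S\|X_S\|^2\Pr\{|S\cap R|>k\}\le2^{-K}+(\ell/p)^k\le2^{1-Ck}.$$

By (3), $\mathbb E|W^\omega|^6\le(2C_0^k)^6$. The Cauchy–Schwarz inequality then gives $\mathbb E|W^\omega|^4\le2^{(1-Ck)/2}(2C_0^k)^3$.

Define $\Psi=\mathbb E_\omega(L^\omega)^\top L^\omega$. This function is positive semidefinite everywhere and has degree at most $2k$. Since $A^\flat=\mathbb E_\omega(X^\omega)^\top X^\omega$ and $|X^\omega|\le1$, we have $|A^\flat-\Psi|\le\mathbb E_\omega(2|W^\omega|+|W^\omega|^2)$. For $C$ large enough in terms of $C_0$, the two moment bounds give

$$\|(A^\flat)_{\le2k}-\Psi\|\le\|A^\flat-\Psi\|\le4^{-k}.\tag{5}$$

*Evaluation at the random word.* Fix $y$, apply $f\mapsto f^\flat$ to (4) and keep the part of degree at most $2k$. The function $\psi_y^\flat$ has degree at most one, so for every $y'$,

$$(\phi^\flat)_{\le2k}(y')-\psi_y^\flat(y')=\operatorname{tr}\big((A^\flat)_{\le2k}(y')\,Y(y)\big).$$

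Now set $y'=y$ and average over the random word $y$. Every function of degree at most $4k$ has the same mean under $y$ as under the uniform distribution. Thus the first term has mean $\mathbb E\phi$. Next, $\psi_y^\flat(y)\ge\exp(-\tau)\ge1-1/k$, because the symbol $y_e$ written into list $e$ is not resampled with probability $\exp(-\tau)$.

For the right side, note that $\operatorname{tr}(\Psi(y)Y(y))\ge0$ and that $|(A^\flat)_{\le2k}-\Psi|^2$ has degree at most $4k$. By (5), the right side has mean at least $-s4^{-k}\ge-2^{-k}$. We conclude that $\mathbb E\phi\ge1-1/k-2^{-k}\ge1-2/k$. $\square$

## 7 Proof of the Main Result

*Proof of Theorem 1.* Choose $h\ge5$ such that $h^2-4h-4>(1-\epsilon)h'$, where $h'=h^2+h+1$. Set $\delta=1/(9h')$. By Bertrand's postulate, there is a prime $p$ with $B^{1/h'}/2\le p\le B^{1/h'}$. Let $k=\lfloor p^{1/8}\rfloor$. All inequalities below hold once $B$ is large enough in terms of $\epsilon$. In particular,

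$$\beta\le B^{1-\epsilon}\le p^{h^2-4h-4}=\frac{Q}{pD}.\tag{6}$$

The mixture of Section 4 has $Q^2\le B^2\le n$ products and $QJ\le p^{h'}\le m$ types. We reach exactly $n$ and $m$ by adding products with unit weights and zero revenues, and by splitting a type into identical copies. This does not affect Proposition 6. Our distribution is that of $r(b)$, conditioned on $b$ being typical.

By Proposition 6 and (6), every revenue vector in the support has $0<Z^*\le(1+5/p)/\beta$ and $Z^{\rm CD}\ge1-1/Q$. This proves part (a).

For part (b), let $\mathcal K$ be a relaxation of size at most $\exp(B^\delta)$. Let $\mathcal Z$ be the set of $z\ge0$ with $\sum_\sigma z_{e,\sigma}\le1$ for all $e$, for which some $d\in\mathcal K$ satisfies

$$(1-\eta)\,w_e\,z_{e,\sigma}\le\sum_{a:\ Ha=\sigma}d_{(e,a)}\qquad\forall\,e\in[Q],\ \sigma\in\Sigma.\tag{7}$$

The size of $\mathcal Z$ is at most $\exp((2p)^{1/9})+3Q^2\le2^k$. By Proposition 6(a), $\mathcal Z$ contains $z(y(\chi))$ for every $\chi$, with $d=d(x(\chi))$. By Lemma 5(i), and since $4k\le p$ and $C_2k^7\le p$, Proposition 8 applies.

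Multiply (7) by $\theta_e$ and sum over all $e$ and all $\sigma$ in $b_e$. Since $w_e\theta_e=1/Q$, we get $U_{\mathcal K}(r(b))\ge(1-\eta)\phi(b)$. Whenever $\phi(b)>1-3/k$, we therefore have

$$U_{\mathcal K}(r(b))\ge(1-\eta)(1-3/k)\ge(1-\epsilon)(1+1/Q)\ge(1-\epsilon)Z^{\rm CD}(r(b)).$$

Given that $b$ is typical, the event $\phi(b)\le1-3/k$ has probability at most $2\exp(-2Q/k^2)$. By (6), this is less than $\exp(-B^{1-\epsilon})$. $\square$

Zero revenues affect the gap in this construction by at most a factor of about two. If we raise each of them to the lowest price $\theta_1$, then $U_{\mathcal K}$ does not decrease and $Z^*$ increases by at most $\theta_1\le\kappa$. All revenues are then positive and within a ratio $\Gamma$ of each other, and the gap is still at least $(1/2-o(1))(1+\ln\Gamma)$.

## 8 Conclusions

We determined the worst-case gap of compact linear and semidefinite relaxations whose constraints depend only on the mixture. When $n$ and $m$ are polynomially related, the better of the decomposition bound and one continuous knapsack is essentially optimal. The match is asymptotically exact for a fixed revenue spread, and it is exact in the exponent for unrestricted revenues.

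Our instances are large and have widely varying preference weights, so they do not conflict with the tight bounds that Feldman and Topaloglu (2015) observe. They show that any guarantee for such bounds must use some structure of the instances. The theorem does not cover procedures that adapt their constraints to the revenues beyond the stated menu size. Examples are unrestricted branch and bound, and designing a new formulation after deleting the products with zero revenue. Extending the lower bound to branch and bound trees of subexponential size is a natural next question.

## References

Aouad, A., Farias, V., Levi, R. and Segev, D. (2018), 'The approximability of assortment optimization under ranking preferences', *Operations Research* **66**(6), 1661–1669.

arXiv:2612.35578 (2026), Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, Preprint.

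Bazzi, A., Fiorini, S., Pokutta, S. and Svensson, O. (2019), 'No small linear program approximates vertex cover within a factor $2-\epsilon$', *Mathematics of Operations Research* **44**(1), 147–172.

Berbeglia, G. and Joret, G. (2020), 'Assortment optimisation under a general discrete choice model: A tight analysis of revenue-ordered assortments', *Algorithmica* **82**, 681–720.

Bourgain, J. (1980), Walsh subspaces of $L^p$-product spaces, *in* 'Séminaire d'Analyse Fonctionnelle', École Polytechnique.

Briët, J., Dadush, D. and Pokutta, S. (2015), 'On the existence of 0/1 polytopes with high semidefinite extension complexity', *Mathematical Programming* **153**, 179–199.

Bront, J. J. M., Méndez-Díaz, I. and Vulcano, G. (2009), 'A column generation algorithm for choice-based network revenue management', *Operations Research* **57**(3), 769–784.

Carr, R. D., Doddi, S., Konjevod, G. and Marathe, M. (2000), On the red-blue set cover problem, *in* 'Symposium on Discrete Algorithms'.

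Désir, A., Goyal, V. and Zhang, J. (2022), 'Capacitated assortment optimization: Hardness and approximation', *Operations Research* **70**(2), 893–904.

Feige, U. and Jozeph, S. (2014), Demand queries with preprocessing, *in* 'International Colloquium on Automata, Languages and Programming'.

Feldman, J. and Topaloglu, H. (2015), 'Bounding optimal expected revenues for assortment optimization under mixtures of multinomial logits', *Production and Operations Management* **24**(10), 1598–1620. Equation numbers refer to the October 2013 manuscript.

Fiorini, S., Massar, S., Pokutta, S., Tiwary, H. R. and de Wolf, R. (2015), 'Exponential lower bounds for polytopes in combinatorial optimization', *Journal of the ACM* **62**(2).

Gallego, G. and Berbeglia, G. (2021), The limits of personalization in assortment optimization, Preprint.

Gouveia, J., Parrilo, P. A. and Thomas, R. R. (2013), 'Lifts of convex sets and cone factorizations', *Mathematics of Operations Research* **38**(2), 248–264.

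Kothari, P. K. and Lin, A. D. (2026), Exponential lower bounds on semidefinite programming relaxations for CSPs, arXiv:2612.02300.

Kothari, P. K., Meka, R. and Raghavendra, P. (2017), Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs, *in* 'Symposium on Theory of Computing'.

Kunnumkal, S. (2015), 'On upper bounds for assortment optimization under the mixture of multinomial logit models', *Operations Research Letters* **43**(2), 189–194.

Lee, J. R., Raghavendra, P. and Steurer, D. (2015), Lower bounds on the size of semidefinite programming relaxations, *in* 'Symposium on Theory of Computing'.

O'Donnell, R. (2014), *Analysis of Boolean Functions*, Cambridge University Press.

OpenAI (2026), Exponential PSD rank of positively shifted matching matrices, Preprint, `github.com/openai/math`.

Rusmevichientong, P., Shmoys, D., Tong, C. and Topaloglu, H. (2014), 'Assortment optimization under the multinomial logit model with random choice parameters', *Production and Operations Management* **23**(11), 2023–2039.

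Şen, A., Atamtürk, A. and Kaminsky, P. (2018), 'A conic integer optimization approach to the constrained assortment problem under the mixed multinomial logit model', *Operations Research* **66**(4), 994–1003.

Siegel, A. (2004), 'On universal classes of extremely random constant-time hash functions', *SIAM Journal on Computing* **33**(3), 505–543.

Talluri, K. and van Ryzin, G. (2004), 'Revenue management under a general discrete choice model of consumer behavior', *Management Science* **50**(1), 15–33.

Tulsiani, M. (2009), CSP gaps and reductions in the Lasserre hierarchy, *in* 'Symposium on Theory of Computing'.

Yannakakis, M. (1991), 'Expressing combinatorial optimization problems by linear programs', *Journal of Computer and System Sciences* **43**(3), 441–466.

## A Appendix: Low-Degree Factors after Noise

We prove Lemma 7. Call a positive semidefinite matrix function $A$ *$(\ell,\xi)$-good* if $A=X^\top X$ for some $X$, with any finite number of rows, such that $\|X_{>\ell}\|^2\le\xi$. By stacking factors, the sum of an $(\ell,\xi)$-good function and an $(\ell,\xi')$-good function is $(\ell,\xi+\xi')$-good.

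For a fixed $t>0$, let $\tilde f(b)$ be the vertical stack of the values of $f$ over all outcomes of the resampling in $T_t$. An outcome specifies the resampled coordinates and their new symbols, and its block is multiplied by the square root of its probability. The map $f\mapsto\tilde f$ is linear, preserves $\|\cdot\|$, does not raise the degree and satisfies $\tilde f^\top\tilde g=T_t(f^\top g)$. In particular, if $A$ is $(\ell,\xi)$-good, then so is $T_tA$.

The first lemma uses entropy to obtain a factor of moderately low degree, an idea that goes back to Lee et al. (2015).

**Lemma 9** *Let $A\succeq0$ have order $s$ and trace at most one, and let $\mu=\mathbb E\operatorname{tr}A$. For $t>0$ and $\ell\ge1$, the function $T_tA$ is $\big(\ell,\ \mu\ln(s/\mu)/(4t\ell)\big)$-good.*

*Proof.* The case $\mu=0$ is trivial. Let $A_u=T_uA$ and $\Phi(u)=\mathbb E\operatorname{tr}(A_u\ln A_u)$. For $u>0$, every $A_u(b)$ is positive definite on the range of $\mathbb EA$, and we work on that range. We have $\Phi(0)\le0$, and $\Phi(t)\ge\mu\ln(\mu/s)$ by Jensen's inequality. If $b^i$ is $b$ with coordinate $i$ resampled, then

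$$-\Phi'(u)=\frac12\sum_i\mathbb E\operatorname{tr}\Big[\big(A_u(b)-A_u(b^i)\big)\big(\ln A_u(b)-\ln A_u(b^i)\big)\Big].$$

Positive numbers satisfy $(a-a')(\ln a-\ln a')\ge4(\sqrt a-\sqrt{a'})^2$. Apply this to each pair of eigenvalues of $A_u(b)$ and $A_u(b^i)$, weighted by the squared inner product of their eigenvectors. We obtain

$$-\Phi'(u)\ge2\sum_i\mathbb E\big|A_u^{1/2}(b)-A_u^{1/2}(b^i)\big|^2=4\sum_S|S|\,\|(A_u^{1/2})_S\|^2\ge4\ell\,\|(A_u^{1/2})_{>\ell}\|^2.$$

By the mean value theorem, $-\Phi'(u)\le\mu\ln(s/\mu)/t$ for some $u\in(0,t)$. So $A_u$ has the required property, and $T_{t-u}$ preserves it. $\square$

The second lemma says that noise nearly removes the product of two functions with well-separated degrees. We write $|\cdot|_*$ for the sum of the singular values.

**Lemma 10** *Let $\ell<\ell'$, and suppose that $f_{>\ell}=0$, $g_{\le\ell'}=0$ and $\|f\|,\|g\|\le1$. With $\gamma=1-\exp(-2t)$, we have*
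$$\mathbb E\,|T_t(g^\top f)|_*\le2\exp\big(-\gamma^2(\ell'-\ell)^2/(4\ell')\big).$$

*Proof.* Let $\nu_b$ be the product measure describing the noisy copy of $b$, and let $\|\cdot\|_b$ be its $L^2$ norm. Let $f^{b,S}$ be the components of $f$ in the orthogonal decomposition under $\nu_b$. The quadratic form $f\mapsto\mathbb E_b\|f^{b,S}\|_b^2$ is a tensor product of one-coordinate forms. The form is $\langle f,T_{2t}f\rangle$ for a coordinate outside $S$ and $\langle f,(I-T_{2t})f\rangle$ for a coordinate in $S$. Hence, for every function $f$,

$$\mathbb E_b\|f^{b,S}\|_b^2=\sum_{S'\supseteq S}\gamma^{|S|}(1-\gamma)^{|S'|-|S|}\|f_{S'}\|^2.$$

In other words, on average over $b$, squared norm at degree $j$ is spread over the degrees under $\nu_b$ according to the binomial distribution with parameters $j$ and $\gamma$.

Split $f$ and $g$ under $\nu_b$ into low and high parts at degree $\gamma(\ell+\ell')/2$. By Hoeffding's inequality, both $\mathbb E_b\|f^{\rm high}\|_b^2$ and $\mathbb E_b\|g^{\rm low}\|_b^2$ are at most $\exp(-\gamma^2(\ell'-\ell)^2/(2\ell'))$. By orthogonality and the inequality $|V^\top W|_*\le|V||W|$,

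$$|T_t(g^\top f)(b)|_*\le\|g^{\rm low}\|_b\|f\|_b+\|g\|_b\|f^{\rm high}\|_b.$$

Averaging over $b$ and using the Cauchy–Schwarz inequality gives the result. $\square$

*Proof of Lemma 7.* Let $t=\tau/(6K)$ and $\Delta=\lceil CK^4/\tau^2\rceil$, where $C$ is a large absolute constant. Consider $2^{-K}\le\xi\le1$ and $\ell'=\ell+\Delta\le3K\Delta$. We claim that if $A$ has trace at most one and is $(\ell,\xi)$-good, then $T_{2t}A$ is $(\ell',3\xi/4)$-good.

The claim implies the lemma. The original function is $(0,1)$-good, and we apply the claim $3K$ times, with $\xi=\max\{(3/4)^i,2^{-K}\}$ in step $i=0,\dots,3K-1$. Since $(3/4)^{3K}\le2^{-K}$, it follows that $T_\tau A$ is $(3K\Delta,2^{-K})$-good.

To prove the claim, write a factor of $A$ as $X=X_1+X_2+X_3$. Here $X_1=X_{\le\ell}$, $X_3=X_{>\ell'}$ and $\|X_2\|^2+\|X_3\|^2\le\xi$. If $\|X_3\|^2\le3\xi/4$, then we are done. So assume that $\|X_2\|^2\le\xi/4$.

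Let $\zeta=2^{-2K-2}$, so that $s\zeta^2\le\xi/16$, and define

$$V=\begin{bmatrix}\tilde X\\0\end{bmatrix},\qquad L=\begin{bmatrix}\tilde X_1\\ \zeta I\end{bmatrix},\qquad W=V-L=\begin{bmatrix}\tilde X_2+\tilde X_3\\-\zeta I\end{bmatrix}.$$

Let $\Pi(b)$ be the orthogonal projection onto the column space of $L(b)$. Then

$$T_tA=V^\top V=A'+A'',\qquad A'=(L+\Pi W)^\top(L+\Pi W),\qquad A''=W^\top(I-\Pi)W.$$

We first consider $A'$. We have $|V|\le1$ pointwise, and every singular value of $L$ is at least $\zeta$. Therefore $\Pi W=\Pi V-L=L\,\Xi$ for a matrix function $\Xi$ whose operator norm is at most $1+1/\zeta\le2/\zeta$. Expanding $\|\Pi W\|^2=\mathbb E\operatorname{tr}(W^\top\Pi W)$ and separating the term with $\tilde X_3$, we get

$$\|\Pi W\|^2\le\big(\|X_2\|^2+s\zeta^2\big)^{1/2}\,\|\Pi W\|+\frac2\zeta\,\mathbb E\,|T_t(X_3^\top X_1)|_*.$$

We now use $2ab\le a^2+b^2$ and Lemma 10. Since $\gamma\ge t$ and $\ell'\le3K\Delta$,

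$$\|\Pi W\|^2\le\|X_2\|^2+s\zeta^2+\frac8\zeta\exp\Big(-\frac{\tau^2\Delta}{432K^3}\Big)\le\frac\xi4+\frac\xi{16}+\frac\xi{16}$$

for $C$ large enough. As $L$ has degree at most $\ell$, the functions $A'$ and $T_tA'$ are $(\ell',3\xi/8)$-good.

We next consider $A''$. It has trace at most one, and $\mu=\mathbb E\operatorname{tr}A''\le\|W\|^2\le2\xi$. Thus

$$\mu\ln(s/\mu)=\mu\ln(s/\xi)+\mu\ln(\xi/\mu)\le4K\xi\ln2+\xi\exp(-1)\le4K\xi.$$

By Lemma 9, $T_tA''$ is $(\ell',K\xi/(t\Delta))$-good, and $K/(t\Delta)\le1/8$ for $C$ large enough. Hence $T_{2t}A=T_tA'+T_tA''$ is $(\ell',\xi/2)$-good, which proves the claim. $\square$
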